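# The exact R-order of improved super-Halley methods under a general continuity condition

Claude

*Autonomous unpublished manuscript*

**Abstract** The improved super-Halley methods of Wang, Shi and Kou have R-order at least $5$ at a simple zero when the third Fréchet derivative has a modulus of continuity $\omega$, and at least $5+q$ when $\omega(r)=r^q$. We determine their worst-case R-order for every modulus with $\omega(0+)=0$ and $\omega(r)/r$ non-increasing. For each such modulus, one equation in the real plane attains this order for all members of the family and all starting points near the zero. We find exactly which orders are compatible with a given mean Hölder exponent. We also compare the family with its predecessor of order $3+q$. In general the two excesses over $5$ and $3$ differ; when they are nonzero, their ratio lies between the best possible constants $\log5/(6\log3)$ and $5\log5/(2\log3)$. Finally, replacing $\omega$ by the stronger modulus $r^\sigma\omega$ can leave the order of the improved methods unchanged for $\sigma$ up to $0.2868\ldots$, but for no larger $\sigma$.

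**Keywords** Nonlinear equations in Banach spaces · Super-Halley method · R-order of convergence · Modulus of continuity · Recurrence relations · Rotation number

**Mathematics Subject Classifications (2020)** 65J15 · 47J25 · 37E45

## 1 Introduction

Consider the equation
$$F(x)=0, \tag{1.1}$$
where $X,Y$ are Banach spaces, $\Omega\subseteq X$ is open and convex, and $F:\Omega\to Y$ is three times Fréchet differentiable. Wang, Shi and Kou [12] studied the methods
$$
\begin{cases}
z_n=x_n-\left[I+\frac12K_n+\frac12K_n^2+K_n^\theta\Phi(K_n)\right]\Gamma_nF(x_n),\\[2pt]
x_{n+1}=z_n-\left[I-U_n+\delta U_n^2\right]\Gamma_nF(z_n),
\end{cases}\tag{1.2}
$$
where $\Gamma_n=F'(x_n)^{-1}$, $v_n=x_n-\frac13\Gamma_nF(x_n)$, and
$$K_n=\Gamma_nF''(v_n)\Gamma_nF(x_n),\qquad U_n=\Gamma_nF''(v_n)(z_n-x_n).$$
Here $\theta\ge3$, $|\delta|\le1$, and $\Phi$ is bounded near $0$. The only property of $\theta$ and $\Phi$ that we use is $\|K^\theta\Phi(K)\|=O(\|K\|^3)$. We denote this family by $\mathcal M_5$. Taking $x_{n+1}=z_n$ gives the earlier family of Wang, Kou and Gu [11], denoted by $\mathcal M_3$.

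Besides bounds (C1)–(C4) on $\Gamma_0$, $\Gamma_0F(x_0)$, $F''$ and $F'''$, the convergence theorem of [12] uses two conditions taken from Ezquerro and Hernández [5]:

(C5) $\|F'''(x)-F'''(y)\|\le\omega(\|x-y\|)$ on $\Omega$, with $\omega$ continuous and non-decreasing;

(C6) $\omega(tr)\le\phi(t)\omega(r)$ for $0\le t\le1$ and $r>0$, with $\phi$ continuous and $0\le\phi\le1$.

It gives R-order at least $5$. For $\omega(r)=Lr^q$, the bounds are $5+q$ for $\mathcal M_5$ and $3+q$ for $\mathcal M_3$.

Conditions of this type were used for Newton's method in [3]. Gains in order are usually obtained from the quasi-homogeneity $\phi(t)=t^q$; see [4, 10]. However, if $\phi(t_0)<1$ for one $t_0\in(0,1)$, then iterating (C6) shows that $\omega$ is bounded near $0$ by a Hölder modulus. So this device gives no gain outside the Hölder scale. Jiao and Gao [6] obtain rates for Hölder classes and discuss logarithmically modified ones. Bounding errors by the iterates of a scalar function is the idea of nondiscrete induction [9], and we use it too. To our knowledge, the resulting order has not been analysed or shown to be sharp for arbitrary moduli.

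In this paper we show that the worst-case R-order of $\mathcal M_k$, $k\in\{3,5\}$, at a simple zero is exactly
$$\rho_k(\omega)=\liminf_{n\to\infty}|\log r_n|^{1/n},\qquad r_{n+1}=r_n^k\,\omega(r_n),\quad 0<r_0<1, \tag{1.3}$$
for every modulus normalized as in Section 2. We then prove three sharp results about this number.

The first concerns the *mean exponent*
$$\mu(\omega)=\liminf_{t\to\infty}\frac1{\log t}\int_1^t\frac{-\log\omega(e^{-s})}{s}\,\frac{ds}{s}, \tag{1.4}$$
which averages $\log\omega(r)/\log r$ on the scale $\log\log(1/r)$ and equals $q$ for $r^q$. The natural guess $\rho_5=5+\mu$ is false. The pairs $(p,\mu)=(\rho_5(\omega),\mu(\omega))$ that occur are exactly those with $5\le p\le6$ and
$$1-\frac{\log(7p-p^2-5)}{\log p}\le\mu\le\frac{\log(p^2-6p+6)}{\log p}.$$
Thus the general order $5$ of [12] can be raised if and only if $\mu>0$. It can be raised to $6$ if and only if $\mu=1$, and this happens for some moduli that satisfy no Hölder condition.

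The second result gives the best constants relating $\rho_5-5$ to $\rho_3-3$. The third determines how much additional smoothness can fail to increase the order. All optimality statements concern the families $\mathcal M_3$ and $\mathcal M_5$.

## 2 Some preliminary results

The R-order of a sequence $x_n\to x^*$ is $\liminf\big|\log\|x_n-x^*\|\big|^{1/n}$, with $|\log0|=\infty$; see [2, 8]. When it exceeds $1$, it is the supremum of the $p$ for which $\|x_n-x^*\|\le C\gamma^{p^n}$ with some $C>0$ and $\gamma\in(0,1)$.

A *modulus* is a non-decreasing function $\omega:(0,1]\to(0,1]$ such that $\omega(r)/r$ is non-increasing, $\omega(0+)=0$ and $\omega(1)=1$. We put $\omega(0)=0$ and $\omega(r)=1$ for $r>1$. Then $r\le\omega(r)$ on $(0,1]$, and $\omega(ar)\le a\omega(r)$ for $a\ge1$.

**Remark** This classical normalization excludes only degenerate cases. Given $\omega$ in (C5), let $\omega^\flat(r)=\inf_{a\ge1}a\omega(r/a)$. Then $\omega^\flat\le\omega$, the function $\omega^\flat$ is non-decreasing, and $\omega^\flat(r)/r$ is non-increasing. Dividing a segment into $\lceil a\rceil$ equal parts gives (C5) with $2\omega^\flat$. On $(0,1]$, $\omega^\flat$ is a positive multiple of a modulus unless $\omega^\flat\equiv0$, when $F'''$ is constant, or $\omega(0)>0$, when (C5) asserts no continuity.

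Let $W$ be the set of Lipschitz functions $w$ on $[0,\infty)$ with $w(0)=0$ and $0\le w'\le1$ almost everywhere. The formula
$$w(t)=-\log\omega(e^{-t})$$
identifies the moduli with the unbounded members of $W$. For $w\in W$ put
$$A(t)=\int_1^t\frac{w'(s)}s\,ds,\qquad \mu(w)=\liminf_{t\to\infty}\frac{A(t)}{\log t}.$$
Integration by parts shows that this agrees with (1.4). The lower limit is unchanged if it is taken along a sequence that increases to infinity with bounded consecutive ratios.

For real $k\ge3$, $0<c\le1$ and $w\in W$, define
$$T(t)=kt+cw(t),\qquad t_n=T^n(1),\qquad \rho(T)=\liminf t_n^{1/n}\in[k,k+c].$$

**Lemma 1** *Let $y_n\to\infty$ and $C\ge0$.*

(a) *If $y_{n+1}\ge T(y_n)-C$ for all large $n$, then $\liminf y_n^{1/n}\ge\rho(T)$.*

(b) *If $y_{n+1}\le T(y_n)+C$ for all large $n$, then $\liminf y_n^{1/n}\le\rho(T)$.*

*Proof* Since $T'\ge2$, in case (a) we have $y_{n+1}-C\ge T(y_n-C)$ for large $n$. Hence $y_{N+n}-C\ge t_n$ for a suitable $N$ and all $n$. In case (b) we have $y_{n+1}+C\le T(y_n+C)$, so $y_{N+n}+C\le t_{m+n}$ for suitable $N,m$. A shift of index does not affect the lower limit, because $k\le t_{n+1}/t_n\le k+c$. □

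In particular, every orbit of $T$ in $(0,\infty)$ gives the same value $\rho(T)$. Thus (1.3) is independent of $r_0$, and $\rho_k(\omega)=\rho(T_k)$ for $T_k(t)=kt+w(t)$.

The next lemma is the main estimate. Its proof replaces a function of two consecutive states by its diagonal value plus a telescoping term, a device familiar from Aubry–Mather theory (cf. [1]). For $p=k+cu$ with $0\le u\le1$, define
$$P(p)=1+(p-1)u,\qquad Q(p)=1+(p-1)(1-u),$$
$$q_-(p)=1-\frac{\log Q(p)}{\log p},\qquad q_+(p)=\frac{\log P(p)}{\log p}.$$

**Lemma 2** *The functions $q_\pm$ are increasing homeomorphisms of $[k,k+c]$ onto $[0,1]$, and*
$$q_-(\rho(T))\le\mu(w)\le q_+(\rho(T)). \tag{2.1}$$

*Proof* Since $(k-1)^2\ge4c$, the polynomial $cP(p)=(p-1)(p-k)+c$ has two real roots, counted with multiplicity, in $(1,k)$. The polynomial $cQ(p)=c+(p-1)(k+c-p)$ has one root in $(0,1)$ and one greater than $k+c$. For $a>0$,
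$$\frac{d^2}{dy^2}\log|e^y-a|=-\frac{ae^y}{(e^y-a)^2}<0.$$
Hence, for $p\in[k,k+c]$, both $\log P$ and $\log Q$ are concave functions of $\log p$.

The factorization also gives $d\log P/d\log p>2$, while $P\le p$. So $q_+$ is strictly increasing. The function $Q$ decreases from $k$ to $1$, so $q_-$ is strictly increasing. The endpoint values are immediate.

Put $u_n=w(t_n)/t_n$ and $p_n=t_{n+1}/t_n=k+cu_n$, and define
$$D(u,s)=1-u+(k+cu)s,\qquad E(u,s)=u+(k+cu)(1-s).$$
For $s\ge t_n$ we have $s\ge t_n+w(s)-w(t_n)$. Therefore
$$A(t_{n+1})-A(t_n)\le\log\left(1+\frac{w(t_{n+1})-w(t_n)}{t_n}\right)=\log D(u_n,u_{n+1}). \tag{2.2}$$
The same argument for the function $s-w(s)$ gives
$$\log p_n-\big(A(t_{n+1})-A(t_n)\big)\le\log E(u_n,u_{n+1}). \tag{2.3}$$

The affine functions $D(u_n,\cdot)$ and $E(u_n,\cdot)$ are at least $1$ at $u_n$ and at $u_{n+1}$, hence also between these points. Moreover,
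$$\partial_s\log D(u,s)=\Big(s+\frac{1-u}{k+cu}\Big)^{-1},\qquad \partial_s\log E(u,s)=-\Big(1-s+\frac u{k+cu}\Big)^{-1},$$
and both expressions increase with $u$ where the brackets are positive. Consequently, whichever of $u_n,u_{n+1}$ is larger,
$$\log D(u_n,u_{n+1})\le\log D(u_n,u_n)+\int_{u_n}^{u_{n+1}}\Big(s+\frac{1-s}{k+cs}\Big)^{-1}ds,$$
$$\log E(u_n,u_{n+1})\le\log E(u_n,u_n)-\int_{u_n}^{u_{n+1}}\Big(1-s+\frac s{k+cs}\Big)^{-1}ds.$$
The integrands are continuous on $[0,1]$, so the integrals telescope to bounded quantities. Also $D(u_n,u_n)=P(p_n)$, $E(u_n,u_n)=Q(p_n)$ and $p_0\cdots p_{n-1}=t_n$. Summing (2.2) and (2.3) and applying Jensen's inequality, we get
$$\log t_n-n\log Q(t_n^{1/n})-O(1)\le A(t_n)\le n\log P(t_n^{1/n})+O(1).$$
That is,
$$q_-(t_n^{1/n})-o(1)\le \frac{A(t_n)}{\log t_n}\le q_+(t_n^{1/n})+o(1).$$
Taking lower limits proves (2.1). □

We now define the functions that will give equality. Let $p>1$, $0<u<1$ and $0\le\lambda\le1$, and write $P=1+(p-1)u$, $Q=1+(p-1)(1-u)$. Set
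$$w(1)=u,\qquad w'=\lambda\mathbf 1_{(1,P)}+(1-\lambda)\mathbf 1_{(Q,p)}\quad\text{on }(1,p).$$
Both intervals have length $(p-1)u$, so $w(p)=pu$. The rule $w(pt)=pw(t)$ therefore extends $w$ to an unbounded member $w_{p,u,\lambda}$ of $W$. Integration over one period gives
$$\mu(w_{p,u,\lambda})=\lambda\frac{\log P}{\log p}+(1-\lambda)\Big(1-\frac{\log Q}{\log p}\Big). \tag{2.4}$$

## 3 Recurrence relations for the errors

Fix a modulus $\omega$ and $L>0$. We use the following condition.

(H) $F(x^*)=0$, the operator $F'(x^*)$ has a bounded inverse, and $\|F'''(x)-F'''(y)\|\le L\omega(\|x-y\|)$ for all $x,y$ near $x^*$.

For one step of (1.2) from $x$, we omit the indices and denote the result by $x_+$. We write $a\asymp b$ when $a/b$ lies between two positive constants. Constants may depend on $F$ and on the member of the family.

**Lemma 3** *Under* (H), *the step is defined for small $e=\|x-x^*\|$, and*
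$$\|z-x^*\|=O(e^3\omega(e)),\qquad \|x_+-x^*\|=O(e^5\omega(e)).$$

This is a local form of the estimates in [11, 12]. We include a short proof.

*Proof* The operators $\Gamma$, $F''$ and $F'''$ are bounded near $x^*$. Put $h=-\Gamma F(x)=x^*-x+O(e^2)$ and $B=\Gamma F''(v)$. Then $K=-B(h,\cdot)=O(e)$, and $\Delta=z-x$ satisfies
$$\Delta=h+\tfrac12Kh+\tfrac12K^2h+O(e^4),\qquad B(\Delta,\Delta)=-Kh-K^2h+O(e^4).$$
We have $F''(v)=F''(x)+\frac13F'''(x)h+O(e\omega(e))$, $\Delta-h=O(e^2)$ and $e\le\omega(e)$. The third-order Taylor formula at $x$ thus gives
$$\Gamma F(z)=-h+\Delta+\tfrac12B(\Delta,\Delta)+O(e^3\omega(e))=O(e^3\omega(e)).$$
Since $z\to x^*$ and $F'(x^*)$ is invertible, the first estimate follows.

Next, $U=\Gamma F''(x)(x^*-x)+O(e^2)$, so $\Gamma F'(x^*)=I+U+O(e^2)$ and
$$(I-U+\delta U^2)\Gamma F'(x^*)=I+O(e^2).$$
Hence $x_+-x^*=O(e^2\|z-x^*\|+\|z-x^*\|^2)$, which gives the second estimate. □

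To reverse these estimates, we must prevent cancellation at every scale. We do so by letting the rough part of the operator rotate as $x\to x^*$. Regard $\mathbb C$ as the real Euclidean plane, with all derivatives taken over $\mathbb R$.

**Lemma 4** *There is a map $F:\mathbb C\to\mathbb C$ with $F(0)=0$, $F'(0)=I$ and $\|F'''(x)-F'''(y)\|\le L\omega(|x-y|)$ everywhere, such that every member of* (1.2) *satisfies*
$$|z|\asymp|x|^3\omega(|x|),\qquad |x_+|\asymp|x|^5\omega(|x|)$$
*for all sufficiently small $x\ne0$.*

*Proof* Fix a smooth probability density $\psi$ supported in $(1,2)$, and set
$$\tilde\omega(r)=\int\omega(rs)\psi(s)\,ds=\frac1r\int\omega(y)\psi(y/r)\,dy.$$
Then $\omega\le\tilde\omega\le2\omega$ and $|\tilde\omega^{(j)}(r)|\le Cr^{-j}\omega(r)$ for $j\le4$, where $C$ depends only on $\psi$. For $\tau\ge1$ and $\varepsilon>0$, let
$$g(r)=\varepsilon r^{3+i\tau}\tilde\omega(r),\qquad \Lambda(r)=g(r)-rg'(r)+\tfrac12r^2g''(2r/3).$$
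With absolute constants,
$$|g(r)|+r|g'(r)|=O(\varepsilon\tau r^3\omega(r)),\qquad g''(r)=-\varepsilon\tau^2r^{1+i\tau}\tilde\omega(r)+O(\varepsilon\tau r\omega(r)).$$
Since $\tilde\omega(2r/3)\ge\frac23\omega(r)$, we obtain $|\Lambda(r)|\ge\varepsilon(\frac29\tau^2-C\tau)r^3\omega(r)$. Fix $\tau$ large enough to make the bracket positive. Then
$$|\Lambda(r)|\asymp r^3\omega(r). \tag{3.1}$$

Put $G(x)=g(|x|)$, $G(0)=0$, and define
$$F(x)=x+x^3+G(x). \tag{3.2}$$
For $x\ne0$ and $j\le4$ we have $\|G^{(j)}(x)\|\le C\varepsilon|x|^{3-j}\omega(|x|)$. Thus $G$ is of class $C^3$, and its derivatives up to order three vanish at $0$.

If $|x-y|\ge|x|/2$, then $|x|,|y|\le3|x-y|$, and the bound for $j=3$ gives $\|G'''(x)-G'''(y)\|\le C\varepsilon\omega(|x-y|)$. Otherwise the bound for $j=4$ gives
$$\|G'''(x)-G'''(y)\|\le C\varepsilon|x-y|\frac{\omega(|x|)}{|x|}\le C\varepsilon\omega(|x-y|).$$
We choose $\varepsilon$ so that $C\varepsilon\le L$.

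Now let $r=|x|\to0$, and identify complex numbers with multiplication operators. Then $\Gamma=I-3x^2+o(r^2)$ and $F(x)=F'(x)x-2x^3+g(r)-rg'(r)$. Therefore
$$h=-\Gamma F(x)=-x+2x^3-g(r)+rg'(r)+O(r^5).$$
It follows that $v=\frac23x+O(r^3)$, $F''(v)=O(r)$, $K=O(r^2)$, and
$$Kh=-F''(2x/3)(x,x)+O(r^5)=-4x^3-r^2g''(2r/3)+O(r^5).$$
Consequently
$$z=x+h+\tfrac12Kh+O(r^5)=-\Lambda(r)+O(r^5).$$
Since $r^5=o(r^3\omega(r))$, the first assertion follows from (3.1).

Finally, $U=-4x^2+o(r^2)$, so $(I-U+\delta U^2)\Gamma=I+x^2+o(r^2)$. As $F(z)=z+O(|z|^3)$, we get
$$x_+=-x^2z+o(r^2|z|).$$
This proves the second assertion. □

## 4 R-order of convergence

In this section $k\in\{3,5\}$.

### 4.1 The exact order

**Theorem 1** *Let $\omega$ be a modulus and $L>0$.*

(a) *Under* (H), *each member of $\mathcal M_k$ converges locally to $x^*$. Every sequence that it generates and that converges to $x^*$ has R-order at least $\rho_k(\omega)$.*

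(b) *For the map* (3.2), *each member of $\mathcal M_k$ has R-order exactly $\rho_k(\omega)$ from every sufficiently small $x_0\ne0$.*

*Proof* Local convergence follows from Lemma 3. If an iterate equals $x^*$, the order is infinite. Otherwise $y_n=-\log\|x_n-x^*\|$ satisfies $y_{n+1}\ge T_k(y_n)-C$ for large $n$, and Lemma 1(a) applies. For (3.2), Lemma 4 shows that no iterate vanishes and that $y_{n+1}=T_k(y_n)+O(1)$. Both parts of Lemma 1 then apply. □

**Remark** The same order is optimal under the semilocal hypotheses of [12, Theorem 1], with $L\omega$ in (C5). In the notation of that paper, its Lemma 6 gives $\|I-\Gamma_0F'(x^*)\|\le Ra_0<1$, so (H) holds. Conversely, (3.2) satisfies (C1)–(C6) on the unit disc for small $x_0$, with $\phi=1$ or any other $\phi$ valid for $\omega$. As $x_0\to0$, we have $\Gamma_0\to I$ and $\Gamma_0F(x_0)\to0$, so the smallness conditions of that theorem hold as well.

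### 4.2 Sharp bounds in terms of the mean exponent

**Theorem 2** *A modulus with $\rho_k(\omega)=p$ and $\mu(\omega)=\mu$ exists if and only if $k\le p\le k+1$ and*
$$1-\frac{\log\big((k+2)p-p^2-k\big)}{\log p}\le\mu\le\frac{\log\big(p^2-(k+1)p+k+1\big)}{\log p}. \tag{4.1}$$
*In particular, $\rho_k=k$ if and only if $\mu=0$, and $\rho_k=k+1$ if and only if $\mu=1$.*

*Proof* Necessity and the last assertion follow from Lemma 2 with $c=1$.

For $k<p<k+1$, take $w=w_{p,p-k,\lambda}$. Then $T_k(p^n)=p^{n+1}$, so $\rho_k=p$. By (2.4), $\mu$ covers the interval (4.1) as $\lambda$ runs through $[0,1]$. The cases $p=k$ and $p=k+1$ are realized by $w(t)=\log(1+t)$ and $w(t)=t$. □

### 4.3 Comparison of the two families

For a Hölder modulus, the additional evaluation $F(z_n)$ raises the order by exactly $2$, so $\rho_5-5=\rho_3-3$. For a general modulus this identity is replaced by the following inequalities.

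**Theorem 3** *For every modulus, either $\rho_3=3$ and $\rho_5=5$, or both excesses are positive and*
$$\frac{\log5}{6\log3}<\frac{\rho_5-5}{\rho_3-3}<\frac{5\log5}{2\log3}. \tag{4.2}$$
*Both constants, $0.2441\ldots$ and $3.6624\ldots$, are best possible.*

*Proof* By Theorem 2 we may assume $\mu>0$, so that $u=\rho_k-k>0$. Apply Lemma 2 with $c=1$ and $p=k+u$. Since $P=1+(k-1)u+u^2\le e^{(k-1)u}$, we get $\mu<(k-1)u/\log k$.

Next let $m(u)=\log(p/Q)$, where $Q=k-(k-2)u-u^2\le k$. Then $m(0)=0$ and
$$m'(u)=\frac1{k+u}+\frac{k-2+2u}{Q}\ge\frac{k-1}k+\frac{(2k-1)u}{k^2}.$$
Hence $m(u)>\frac{k-1}k\,u\,(1+u/k)$. Also $\log p\le(1+u/k)\log k$ and $\mu\ge m(u)/\log p$. Together these estimates give
$$\frac{\log k}{k-1}\,\mu<\rho_k-k<\frac{k\log k}{k-1}\,\mu.$$
Taking $k=3$ and $k=5$ proves (4.2).

For sharpness, let $\{k,l\}=\{3,5\}$ and $0<\varepsilon<1/10$. We construct a function $w$ that increases only on short intervals, placed just after points of a $T_l$-orbit and just before points of a $T_k$-orbit. Precisely, we find $1=b_0<b_1<\cdots$ such that, with $w'=1$ on $\bigcup_j[b_j,(1+\varepsilon)b_j]$ and $w'=0$ elsewhere,

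(I) $2\le b_{j+1}/b_j\le C_\varepsilon$;

(II) every $b_j$ lies on the $T_l$-orbit of $1$;

(III) the $T_k$-orbit of $1+\varepsilon$ has a point $a_j$ in $[(1+\varepsilon)b_j,(1+2\varepsilon)b_j]$.

Start with $a_0=1+\varepsilon$. Suppose that $b_0,\dots,b_j$ have been chosen, and put $d=\varepsilon(b_0+\dots+b_j)\le2\varepsilon b_j$. Provisionally let $w=d$ on $[(1+\varepsilon)b_j,\infty)$. Then
$$T_k^i(a_j)=k^i\xi-\frac d{k-1},\qquad T_l^{n+1}(b_j)=l^n\zeta-\frac d{l-1}, \tag{4.3}$$
where $\xi=a_j+d/(k-1)$ and $\zeta=T_l(b_j)+d/(l-1)$ lie in $[b_j,8b_j]$.

Since $\log3/\log5$ is irrational, $\{k^il^{-n}:i,n\ge3\}$ is dense in $(0,\infty)$. By compactness of $[1/8,8]$, we can choose $i,n\ge3$ from a finite set depending only on $\varepsilon$ so that
$$1+\tfrac43\varepsilon<\frac{k^i\xi}{l^n\zeta}<1+\tfrac53\varepsilon.$$
Let $a_{j+1}$ and $b_{j+1}$ be the two numbers in (4.3). Each subtracted term is at most $\varepsilon b_j\le\varepsilon l^n\zeta/27$, so (I)–(III) hold at this stage. All preceding points of both orbits are less than $b_{j+1}$. Changing $w$ beyond $b_{j+1}$ therefore preserves these properties, and the induction is complete.

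The resulting $w$ is unbounded and satisfies $w(t)\le2\varepsilon t$. Let $N(t)=\#\{j:b_j<t\}$ and $\nu=\liminf N(t)/\log t$. By (I), $0<\nu<\infty$, and $\mu(w)=\nu\log(1+\varepsilon)>0$. The lower limit defining $\nu$ may be taken along either orbit.

Let $s_n=T_l^n(1)$. The $j$th interval contributes at most $\varepsilon b_j$ to $w(s_i)$, and contributes only when $s_i>b_j$. By (II),
$$\sum_{i<n}\frac{w(s_i)}{s_i}\le\varepsilon N(s_n)(l^{-1}+l^{-2}+\cdots)=\frac{\varepsilon N(s_n)}{l-1}.$$
Since $\log(l+u)\le\log l+u/l$, we have $\log s_n\le n\log l+\varepsilon N(s_n)/(l(l-1))$. Dividing by $\log s_n$ and taking lower limits gives
$$1-\frac{\log l}{\log\rho_l}\le\frac{\varepsilon\nu}{l(l-1)}. \tag{4.4}$$

Now let $y_n=T_k^n(1+\varepsilon)$, write $a_j=y_{n_j}$, and put $\kappa=k+2\varepsilon$. For $i\ge n_j$, the $j$th interval contributes exactly $\varepsilon b_j$ to $w(y_i)$, and $y_i\le(1+2\varepsilon)b_j\kappa^{i-n_j}$. The indices $n_j$ are distinct, and $b_j<y_n$ implies $n_j\le n$. Hence
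$$\sum_{i<n}\frac{w(y_i)}{y_i}\ge\frac{\varepsilon\kappa}{(1+2\varepsilon)(\kappa-1)}\sum_{j:\,n_j\le n}\big(1-\kappa^{n_j-n}\big)\ge\frac{\varepsilon\kappa N(y_n)}{(1+2\varepsilon)(\kappa-1)}-O(1).$$
Using $\log(k+u)\ge\log k+u/\kappa$ for $0\le u\le2\varepsilon$, we obtain in the same way
$$1-\frac{\log k}{\log\rho_k}\ge\frac{\varepsilon\nu}{(1+2\varepsilon)(\kappa-1)}. \tag{4.5}$$

Both excesses lie in $(0,2\varepsilon]$. As $\varepsilon\to0$, the left side of (4.5) is therefore asymptotic to $(\rho_k-k)/(k\log k)$, and similarly for (4.4). Division gives
$$\frac{\rho_k-k}{\rho_l-l}\ge(1-o(1))\frac{k(l-1)\log k}{(k-1)\log l}.$$
The choices $(k,l)=(5,3)$ and $(3,5)$ prove that the upper and lower constants in (4.2), respectively, are sharp. □

### 4.4 Additional smoothness that does not raise the order

Multiplying a Hölder modulus by $r^\sigma$ raises the order by $\sigma$, as long as the exponent stays at most $1$. For other moduli there may be no gain.

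**Theorem 4** *Let $0<\sigma<1$. There is a modulus $\omega$ such that $r^\sigma\omega$ is also a modulus and*
$$\rho_k(r^\sigma\omega)=\rho_k(\omega)=p$$
*if and only if $k<p<k+1$, $\sigma\le\frac12$, and*
$$\sigma(1-\sigma)\le\Big(1-\frac1p\Big)(p-k)(k+1-p). \tag{4.6}$$

*Proof* Put $c=1-\sigma$. Both functions are moduli exactly when $-\log\omega(e^{-t})=c\hat w(t)$ for an unbounded $\hat w\in W$. The two orders are then $\rho(S_0)$ and $\rho(S_1)$, where
$$S_0(t)=kt+c\hat w(t),\qquad S_1(t)=(k+\sigma)t+c\hat w(t).$$
Let $a=(p-k-\sigma)/c$ and $b=(p-k)/c$. We have
$$c^2(b-a)=\sigma(1-\sigma),\qquad c^2a(1-b)=(p-k)(k+1-p)-\sigma(1-\sigma).$$
So (4.6) is equivalent to
$$b-a\le(p-1)a(1-b). \tag{4.7}$$

Suppose that both orders equal $p$. Then $k+\sigma\le p\le k+1-\sigma$, which gives the restrictions on $p$ and $\sigma$. The lower bound of Lemma 2 for $S_0$ and its upper bound for $S_1$ give
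$$1-\frac{\log(1+(p-1)(1-b))}{\log p}\le\mu(\hat w)\le\frac{\log(1+(p-1)a)}{\log p}.$$
Thus $p\le(1+(p-1)a)(1+(p-1)(1-b))$, which expands to (4.7).

Conversely, the stated conditions imply $\sigma<\min\{p-k,\,k+1-p\}$, so $0<a<b<1$. Take $\hat w=w_{p,a,1}$. The ratio $\hat w(t)/t$ equals $a$ at $t=1$. At $t=1+(p-1)a$ it equals $pa/(1+(p-1)a)$, which is at least $b$ by (4.7). It therefore equals $b$ at some $t_*>0$. We obtain $S_1(1)=p$ and $S_0(t_*)=pt_*$. Both maps commute with multiplication by $p$, so both have a geometric orbit of ratio $p$. Lemma 1 completes the proof. □

Let $\sigma_*\in(0,\frac12)$ be defined by
$$\sigma_*(1-\sigma_*)=\max_{5\le p\le6}\Big(1-\frac1p\Big)(p-5)(6-p).$$
Then $\sigma_*=0.2868\ldots$. Every $\sigma\in(0,\sigma_*]$ leaves $\rho_5$ unchanged for some modulus. By Lemma 1, a smaller modulus cannot give a smaller order. Hence every $\sigma>\sigma_*$ strictly increases $\rho_5$ whenever $\omega$ and $r^\sigma\omega$ are both moduli.

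## 5 Numerical results and examples

Solving (4.1) for $k=5$ gives the following ranges, rounded to three decimals. For $\mu=\frac12$, the least order is $(7+\sqrt{13})/2$.

| Mean exponent $\mu$ | $0$ | $1/4$ | $1/2$ | $3/4$ | $1$ |
|---|---|---|---|---|---|
| Least $\rho_5$ | 5 | 5.122 | 5.303 | 5.574 | 6 |
| Greatest $\rho_5$ | 5 | 5.423 | 5.705 | 5.886 | 6 |

**Example 1 (order six without Hölder continuity)** Let $w'=0$ on the intervals $[e^{j^3},e^{j^3+j}]$, $j\ge1$, and $w'=1$ elsewhere. At the right endpoint of the $j$th interval, $w(t)/t\le e^{-j}$. So $\omega(r)$ is not $O(r^q)$ for any $q>0$. Condition (C6) forces $\phi\equiv1$, and [12] gives order $5$.

However, $\log t-A(t)=O((\log t)^{2/3})$, so $\mu=1$. By Theorems 1 and 2, the methods (1.2) have R-order at least $6$ for every operator satisfying (H) with this modulus. These operators include (3.2), whose third derivative is not Hölder continuous near $0$, by Lemmas 3 and 4.

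**Example 2 (a devil's staircase)** Let $\ell=11/2$, and define
$$w(t)=\frac{13}{22}-\frac1{2t}\quad(1\le t\le\ell),\qquad w(\ell t)=\ell w(t).$$
The definitions agree at the endpoints, and $0\le w'\le\frac12$. Thus $\omega_\sigma=r^\sigma\omega$ is a modulus for $0\le\sigma\le\frac12$. We show that $\sigma\mapsto\rho_5(\omega_\sigma)$ is continuous, non-decreasing and non-constant, and is locally constant on a dense open set.

Put $S_\sigma(t)=(5+\sigma)t+w(t)$ and $f_\sigma(s)=\log_\ell S_\sigma(\ell^s)$. Then $f_\sigma$ is an increasing homeomorphism of $\mathbb R$ with $f_\sigma(s+1)=f_\sigma(s)+1$. We use the following classical facts [7, Section 11.1]. The rotation number $\operatorname{rot}(f_\sigma)=\lim f_\sigma^n(s)/n$ exists, and it depends continuously and monotonically on the map. It equals $m/n$ if and only if $H_\sigma(s)=f_\sigma^n(s)-s-m$ has a zero. By definition,
$$\rho_5(\omega_\sigma)=\ell^{\operatorname{rot}(f_\sigma)}.$$

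The rest is the usual mode-locking argument. The derivative of $S_\sigma$ jumps upward at the powers of $\ell$ and is continuous elsewhere. By the chain rule for one-sided derivatives, every iterate $S_\sigma^n$ has a corner at $1$. Hence $H_\sigma$ never vanishes identically.

Suppose that $\operatorname{rot}(f_\sigma)=m/n$ with $0<\sigma<\frac12$. Since $H_\sigma(s)$ is continuous and strictly increasing in $\sigma$, the function $H_{\sigma'}$ takes both signs for all $\sigma'$ in some open interval adjacent to $\sigma$. The rotation number is constant on that interval. On any open parameter interval, the rotation number is either constant or takes a rational value. So the intervals of constancy are dense.

Finally, $w(t)/t$ has range $[1/11,\,169/968]$. The criterion with $m=n=1$ gives
$$\rho_5(\omega_\sigma)=\frac{11}2\quad\Longleftrightarrow\quad\frac{315}{968}\le\sigma\le\frac9{22}.$$
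This identifies one step of the staircase and shows that the function is not constant.

## References

1. Bangert, V.: Mather sets for twist maps and geodesics on tori. Dynamics Reported **1**, 1–56 (1988)
2. Cătinaş, E.: How many steps still left to $x^*$? SIAM Rev. **63**, 585–624 (2021)
3. Ezquerro, J.A., Hernández, M.A.: Generalized differentiability conditions for Newton's method. IMA J. Numer. Anal. **22**, 187–205 (2002)
4. Ezquerro, J.A., Hernández, M.A.: The Ulm method under mild differentiability conditions. Numer. Math. **109**, 193–207 (2008)
5. Ezquerro, J.A., Hernández, M.A.: New iterations of R-order four with reduced computational cost. BIT Numer. Math. **49**, 325–342 (2009)
6. Jiao, X., Gao, H.: P-order: unified convergence analysis for nonlinear iterative methods. arXiv:2503.09478 (2025)
7. Katok, A., Hasselblatt, B.: Introduction to the Modern Theory of Dynamical Systems. Cambridge University Press, Cambridge (1995)
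8. Potra, F.A.: On Q-order and R-order of convergence. J. Optim. Theory Appl. **63**, 415–431 (1989)
9. Potra, F.A., Pták, V.: Nondiscrete Induction and Iterative Processes. Pitman, Boston (1984)
10. Proinov, P.D.: General local convergence theory for a class of iterative processes and its applications to Newton's process. J. Complexity **25**, 38–62 (2009)
11. Wang, X., Kou, J., Gu, C.: Semilocal convergence of a class of modified super-Halley methods in Banach spaces. J. Optim. Theory Appl. **153**, 779–793 (2012)
12. Wang, X., Shi, D., Kou, J.: Convergence analysis for a family of improved super-Halley methods under general convergence condition. Numer. Algor. **65**, 339–354 (2014)
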